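\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pE}{\widetilde{\mathbf{E}}}
\newcommand{\SoS}{\mathrm{SoS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp noise thresholds for regularised $k$-means\\ at every sum-of-squares degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularised $k$-means may discard any data point at a price $\lambda$. Kushagra, Yu and Ben-David gave a recovery guarantee for its semidefinite relaxation, in which the distant noisy points must be fewer than the points of one cluster. We determine how far this guarantee can be extended to noise that is plentiful but spread out. Call the noise sparse at radius $r$ if every ball of radius $r$ contains few noisy points compared with a cluster. The exact objective tolerates any amount of distant noise that is sparse at some radius above $\sqrt\lambda$. We prove that, for every $t\ge2$, the threshold for the degree-$t$ sum-of-squares relaxation is exactly $\sqrt{\lambda t/(t-1)}$. At this radius the relaxation recovers the clusters. At any smaller radius there is noise that makes it discard every point of every cluster.

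The lower bound rests on an exact computation for random data. Among $u^{-d/2}$ uniform points on the unit sphere in $\mb R^d$, the least variance of a subset of growing, subexponential size tends to $u$. We show that the degree-$t$ relaxation instead reports the solution $v\in(0,1)$ of $u=v\,\frac{t-(t-1)v}{t-1-(t-2)v}$. It follows that its integrality gap for minimum-variance subset selection is exactly $t/(t-1)$.
\end{abstract}

\section{Introduction}
In many datasets only a part of the points belong to clusters. The rest is background, and it may be far larger than the clusters themselves. What makes it background is that it is nowhere dense. A noise-robust algorithm should find the clusters and set the background aside, however much of it there is.

Kushagra, Yu and Ben-David \cite{KYB17} approach this task by regularisation. They add a garbage cluster to the $k$-means objective, charge $\lambda$ for each point placed in it, and relax the resulting NP-hard problem to an SDP or an LP. The input is $\mc X=\mc I\cup\mc N$, where $\mc I$ consists of $k$ well-separated clusters of radius one, each with at least $n$ points, and $\mc N$ is noise. Their guarantee for the SDP allows fewer than $n$ distant noisy points. If the noise is arbitrary, a bound of this kind is unavoidable, since $n$ points can imitate a cluster. Their simulations, however, succeed with several times as much uniform noise.

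So the room for improvement lies in replacing the count of noisy points by their density. Call $\mc N$ \emph{$(r,s)$-sparse} if no ball of radius $r$ contains more than $s$ of its points. A center only attracts points within distance $\sqrt\lambda$, so $\sqrt\lambda$ is the radius that matters for the exact objective. We ask which radius matters for a convex relaxation, and how much is gained by strengthening the relaxation.

We answer this for the whole sum-of-squares (SoS) hierarchy, whose degree-$2$ level already contains the constraints of both relaxations in \cite{KYB17}. The threshold at degree $t$ is
\[
r_t:=\sqrt{\frac{t}{t-1}\,\lambda}.
\]
If distant noise is $(r_t,s)$-sparse, with $s$ a suitable constant fraction of $n$, then the relaxation recovers the clusters exactly, with no bound on $|\mc N|$ (Thm.~\ref{thm:upper}). If $r<r_t$, then there is $(r,s)$-sparse noise for which the relaxation sends all of $\mc I$ to the garbage cluster (Thm.~\ref{thm:lower}). This happens however tight and well separated the clusters are, and however far away the noise is. For fixed $k$, the example can have constant dimension and $O(|\mc I|)$ noisy points when $s$ is a constant fraction of $|\mc I|$. With logarithmic dimension and polynomially many noisy points, $s$ can be a constant. In particular, the least degree that copes with noise sparse at radius $\sqrt{(1+\epsilon)\lambda}$ is exactly $1+\lceil1/\epsilon\rceil$.

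The relaxation fails because it sees clusters in uniformly random points. We compute the limiting variance of the best such false cluster at every degree, for exponentially many points on a sphere (Thm.~\ref{thm:value}). Each degree is strictly better than the one before, and none reaches the true value. This also determines the integrality gap at every degree for the problem of choosing a given number of points with least variance (Thm.~\ref{thm:gap}). The lower bounds are unconditional. They concern these relaxations, and are not hardness results for arbitrary algorithms.

\subsection{Related Work}
A noise cluster with a fixed penalty goes back to Dav\'e \cite{Dav91}, and Ben-David and Haghtalab \cite{BH14} proved robustness guarantees for objectives of this type. Our notion of sparse noise follows Kushagra, Samadi and Ben-David \cite{KSB16}, who study it for combinatorial algorithms.

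The $k$-means SDP is due to Peng and Wei \cite{PW07}. Its exactness without noise is studied in \cite{ABC15,IMPV17,LLL20}, and we use the rank-one form of the dual certificate of \cite{IMPV17} for pairs of true clusters. Srivastava, Sarkar and Hanasusanto \cite{SSH19} treat mixtures with a small fraction of outliers. Rujeerapaiboon et al.\ \cite{RSKW19} prove exactness of LP and SDP relaxations when the cluster sizes are known and each outlier is farther from every other point than the cluster diameter. For a single cluster, Sudoso and Aloise \cite{SA26} recently obtained this for a weaker SDP, along with further exactness conditions. These results all concern relaxations of degree two. Integrality gaps for $k$-means with many centers appear in \cite{CKL22}. We know of no earlier work that determines a noise threshold or an integrality gap for these objectives at higher degrees.

The factor $t/(t-1)$ is familiar from the sampling lemma of Inaba, Katoh and Imai \cite{IKI94}: it is the expected loss from replacing the mean of a cluster by the mean of $t-1$ random members. Shenmaier \cite{She12} gave an approximation scheme for the minimum-variance subset problem. Our upper bounds apply the sampling lemma inside the relaxation. Our main contribution is the matching lower bound, which shows that in the worst case degree $t$ achieves nothing more.

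The SoS hierarchy was introduced in \cite{Las01,Par00}. The lower bounds for cliques and dense subgraphs in \cite{MPW15,BHK16,JPRX23} use graphs with independent edges. We take the form of our moments from Meka, Potechin and Wigderson \cite{MPW15}, who count extensions to cliques; see also \cite{FK03}. Sampling a sphere to obtain an integrality gap goes back to Feige and Schechtman \cite{FS02}. The closest work on our random model is that of Liu, Mohanty, Schramm and Yang \cite{LMSY23}, who use the trace method to bound the nontrivial eigenvalues of random geometric graphs and their vertex links by a constant. We need a different estimate: the \emph{negative} eigenvalues must be exponentially small, for all swap walks \cite{AJT19,DD19} in all links of a weighted complex of any fixed dimension.

\section{Preliminaries and definitions}
A dataset $\mc X=\{x_1,\dots,x_N\}\subset\mb R^d$ may contain repeated points, which are counted with multiplicity. We identify points with their indices and put $D_{ij}=\|x_i-x_j\|^2$. The variance of a set $C$ with mean $\mu$ is
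\[
\Var(C)=\frac1{|C|}\sum_{i\in C}\|x_i-\mu\|^2=\frac1{2|C|^2}\sum_{i,j\in C}D_{ij}.
\]

\subsection{Regularised $k$-means objective}
Given $k$ and $\lambda>0$, the task is to partition $\mc X$ into nonempty clusters $C_1,\dots,C_k$ and a garbage cluster $C_{k+1}$ so as to minimise
\begin{equation}\label{eqn:objective}
\sum_{p=1}^k|C_p|\Var(C_p)+\lambda|C_{k+1}|.
\end{equation}
A partition is encoded by $Z=\sum_{p\le k}\mb 1_{C_p}\mb 1_{C_p}^T/|C_p|$ and $y=\mb 1_{C_{k+1}}$. The SDP of \cite{KYB17} is
\begin{equation}\label{eqn:sdp}
\min\ \tfrac12\tr(DZ)+\lambda\langle\mb 1,y\rangle\quad\text{s.t.}\quad \tr(Z)=k,\quad Z\mb 1+y=\mb 1,\quad Z\ge0,\quad y\ge0,\quad Z\succeq0.
\end{equation}
We include the factor $\frac12$ so that \eqref{eqn:objective} and \eqref{eqn:sdp} agree on partitions. The penalty in the SDP as printed in \cite{KYB17} is therefore our $2\lambda$.

\subsection{Structureless noise}
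\begin{definition}[$(r,s)$-sparse]
A set $\mc N\subset\mb R^d$ is $(r,s)$-sparse if every closed ball of radius $r$, with any center in $\mb R^d$, contains at most $s$ points of $\mc N$.
\end{definition}

\subsection{Pseudo-clusters}
Let $\xi_i$ be a variable indicating whether $x_i$ belongs to a given cluster. Polynomials in these variables are reduced by $\xi_i^2=\xi_i$. For disjoint sets $A,B$, write $\xi_A=\prod_{i\in A}\xi_i$ and $\chi_{A,B}=\xi_A\prod_{j\in B}(1-\xi_j)$. Throughout, $t\ge2$ is a fixed integer.

\begin{definition}[Pseudo-cluster]\label{def:pseudo}
A pseudo-cluster of degree $t$ and size $\nu$ is a linear functional $\pE$ on polynomials of degree at most $t$ such that
\begin{enumerate}
\item[(i)] $\pE[1]=1$;
\item[(ii)] $\pE[(\sum_i\xi_i-\nu)g]=0$ whenever $\deg g\le t-1$;
\item[(iii)] $\pE[\chi_{A,B}\,g^2]\ge0$ whenever $|A|+|B|+2\deg g\le t$.
\end{enumerate}
Its variance is $\Var(\pE)=\frac1{2\nu^2}\sum_{i,j}D_{ij}\pE[\xi_i\xi_j]$.
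\end{definition}

Evaluation at the indicator of a set of $\nu$ points is a pseudo-cluster of every degree. Condition (iii) contains both the usual SoS constraint ($A=B=\emptyset$) and the Sherali--Adams constraints ($g=1$), and it makes sense for odd $t$ as well.

\section{Integrality gap for a single cluster}
We begin with one cluster of prescribed size. Let $V(\mc X,\nu)$ be the least variance of $\nu$ points of $\mc X$. Let $V_t(\mc X,\nu)\le V(\mc X,\nu)$ be the least variance of a pseudo-cluster of degree $t$ and size $\nu$. Define
\[
\phi_t(v):=v\,\frac{t-(t-1)v}{t-1-(t-2)v}=1-\frac{(t-1)(1-v)^2}{1+(t-2)(1-v)}.
\]
This is an increasing bijection of $[0,1]$, and $\phi_t(v)/v\to t/(t-1)$ as $v\to0$.

\begin{theorem}\label{thm:value}
Fix $t\ge2$ and $u\in(0,1)$. Let $\mc Y$ consist of $\lceil u^{-d/2}\rceil$ independent uniform points on the unit sphere in $\mb R^d$. Let $d\to\infty$ and $\nu\to\infty$ with $\log\nu=o(d)$. Then, in probability,
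\[
V(\mc Y,\nu)\to u\qquad\text{and}\qquad V_t(\mc Y,\nu)\to\phi_t^{-1}(u).
\]
\end{theorem}

For example, with $2^{d/2}$ points the true value is $0.5$, while degrees $2$, $3$, $4$ and $6$ report approximately $0.293$, $0.360$, $0.392$ and $0.426$.

\begin{proof}[Proof sketch]
A typical cluster of variance $v$ on the sphere has pairwise inner products near $1-v$. Given $t-1$ points in this position, a new random point extends them to $t$ such points with probability about $\phi_t(v)^{d/2}$. When $u<\phi_t(v)$, every such configuration therefore has exponentially many extensions in $\mc Y$. This is true even if $v<u$, when no large cluster of variance $v$ exists.

We weight the $t$-point configurations by their likelihood under a Gaussian mixture and read off moments. For positivity, consider the random walk that exchanges one part of a configuration for another. In the mixture this walk is positive semidefinite. We show that three steps on the sample are close, in operator norm, to three steps that pass through the mixture. Conversely, when $u>\phi_t(v)$, any $t-1$ points have only boundedly many extensions, and degree $t$ detects this. The full proof is in \S\ref{a:phantom}--\ref{a:value}.
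\end{proof}

Letting $u\to0$ produces the worst possible instances.

\begin{theorem}\label{thm:gap}
For all $\mc X$ and $1\le\nu\le|\mc X|$ we have $V(\mc X,\nu)\le\frac t{t-1}V_t(\mc X,\nu)$. For every $t\ge2$, the constant $\frac{t}{t-1}$ is best possible.
\end{theorem}

The lower bounds on $V_t$ in both theorems use (iii) only with $g=1$. Hence the Sherali--Adams LP of degree $t$ has the same limiting value and the same integrality gap as the semidefinite program.

\section{The regularised $k$-means SoS-based algorithm}
We now return to $k$ clusters of unknown sizes. We define the relaxation in \S\ref{sec:alg} and give its noise threshold in \S\ref{sec:robust}.

\subsection{The SoS-based algorithm}\label{sec:alg}
For each size $\nu\in\{1,\dots,N\}$ the relaxation chooses a pseudo-cluster $\pE_\nu$ of degree $t$ and size $\nu$. It also chooses a weight $\omega_\nu$, which stands for the number of clusters of that size.
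\[
\SoS_t\quad
\begin{cases}
\min & \frac12\tr(DZ)+\lambda\langle\mb 1,y\rangle\\[2pt]
\text{s.t.} & Z_{ij}=\sum_\nu\frac{\omega_\nu}{\nu}\,\pE_\nu[\xi_i\xi_j]\\[2pt]
& \sum_\nu\omega_\nu=k,\quad \omega\ge0\\[2pt]
& Z\mb 1+y=\mb 1,\quad y\ge0.
\end{cases}
\]
This is an SDP of size $N^{O(t)}$ in the variables $\omega_\nu\pE_\nu[\xi_A]$. Every partition is feasible. Every feasible point has $\tr(Z)=k$, $Z\succeq0$ and $0\le Z_{ij}\le Z_{ii}$, so it is feasible for both the SDP and the LP of \cite{KYB17}. As in that paper, the algorithm solves the relaxation, puts $x_i$ in the garbage cluster if $y_i>1/2$, and clusters the remaining points using $Z$. The objective can be rewritten as
\begin{equation}\label{eqn:gain}
\lambda N-\sum_\nu\omega_\nu\cdot\nu\big(\lambda-\Var(\pE_\nu)\big).
\end{equation}
We call $\nu(\lambda-\Var(\pE_\nu))$ the \emph{gain} of $\pE_\nu$.

\subsection{Robustness guarantees and their limits}\label{sec:robust}
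Let $\mc I=B_1\cup\dots\cup B_k$. Assume that every point of $B_p$ is within distance $1$ of the mean $\mu_p$ of $B_p$, and that $\|\mu_p-\mu_q\|\ge\delta>2$ for $p\ne q$. Put $n=\min_p|B_p|$. Let $\sigma_p$ be the largest singular value of the matrix with rows $x-\mu_p$, $x\in B_p$. The \emph{intended solution} $(Z^*,y^*)$ has clusters $B_1,\dots,B_k$ and garbage cluster $\mc N$.

\begin{theorem}\label{thm:upper}
Let $t\ge2$ and $\theta=\min\{\lambda-1,\ \delta(\delta-2)/6\}$. Suppose that
\begin{itemize}
\item $2\sum_p\sigma_p^2<\theta n$,
\item every point of $\mc N$ is at distance at least $\sqrt{3\lambda}$ from $\mc I$, and
\item $\mc N$ is $(r_t,s)$-sparse for some $s<\theta n/\lambda$.
\end{itemize}
Then every optimal solution of $\SoS_t$ on $\mc I\cup\mc N$ has $(Z,y)=(Z^*,y^*)$. For $t=2$ the same holds for the SDP \eqref{eqn:sdp}.
\end{theorem}

The first condition does not involve the noise. For clusters of equal size it holds whenever $\theta>2k$. For large samples from the uniform distribution on unit balls, $\sigma_p^2$ is about $n/d$, and it asks only for $\theta$ of order $k/d$. Our main result is that the radius $r_t$ cannot be lowered, even if the other assumptions are strengthened.

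\begin{theorem}\label{thm:lower}
Let $t\ge2$, $\lambda>0$ and $0<r<r_t$. There are constants $s_0$ and $C$, depending only on $t$ and $r^2/\lambda$, with the following property. Let $\mc I\subset\mb R^d$ be any nonempty finite set, let $k\ge1$ and $s\ge s_0$ be integers, and put $h=\max\{2,|\mc I|/s\}$. If $d\ge C\log h$, then there is a set $\mc N\subset\mb R^d$, as far from $\mc I$ as we wish, such that
\begin{itemize}
\item $\mc N$ is $(r,s)$-sparse and $|\mc N|\le ks\,h^C$, and
\item every optimal solution of $\SoS_t$ on $\mc I\cup\mc N$ has $y_i\ge3/4$ for all $i\in\mc I$.
\end{itemize}
\end{theorem}

To prove Thm.~\ref{thm:upper}, we show that noise can only contribute gain through tuples in which a noisy point lies within $r_t$ of the mean of the other noisy points. Sparsity bounds the weight of such tuples. To prove Thm.~\ref{thm:lower}, we scale the random set of Thm.~\ref{thm:value} so that it is sparse at radius $r$ but has large pseudo-clusters of variance below $\lambda$. Their gain exceeds anything that $\mc I$ can offer. The details are in \S\ref{a:upper} and \S\ref{a:lower}.

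\begin{corollary}
Let $\epsilon>0$ and replace $r_t$ by $\sqrt{(1+\epsilon)\lambda}$ in the hypotheses of Thm.~\ref{thm:upper}. On all such instances, the intended solution is the unique optimum of the exact objective \eqref{eqn:objective}. The relaxation $\SoS_t$ recovers it on all such instances if and only if $t\ge1+1/\epsilon$. The SDP \eqref{eqn:sdp} does so if and only if $\epsilon\ge1$.
\end{corollary}
\begin{proof}
We have $r_t^2\le(1+\epsilon)\lambda$ exactly when $t\ge1+1/\epsilon$. Thm.~\ref{thm:upper} gives the positive statements, including the first, since $\SoS_t$ relaxes \eqref{eqn:objective}. For the negative statements, apply Thm.~\ref{thm:lower} with $s=s_0$ to sufficiently large clusters, and recall that \eqref{eqn:sdp} relaxes $\SoS_2$.
\end{proof}

Below $\sqrt\lambda$ the exact objective itself fails. If $r^2<v<\lambda$, any $j$ vertices of a regular simplex with squared edge length $2v$ have variance $v(1-1/j)$. So the simplex is $(r,O(1))$-sparse, while its gain grows without bound with the number of vertices.

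\section{Conclusion}
The bound on the number of distant noisy points in \cite{KYB17} can be replaced by a bound on their density, and we have found the exact scale at which each level of the SoS hierarchy needs that density to be measured. The obstruction is built from uniformly random points, on which we computed the value of every level. We have not treated noise close to the clusters, and the degree was fixed throughout. It also remains open whether every semidefinite relaxation of size $N^{O(t)}$ needs a radius of $(1+\Omega(1/t))\sqrt\lambda$.

\appendix
\section{Proofs of theorems and lemmas}

\subsection{From distributions on tuples to pseudo-clusters}\label{a:phantom}
Let $\pi$ be a probability distribution on $[m]^t$ that is invariant under permuting coordinates and is supported on tuples of distinct indices. For a tuple $A$ of length $|A|\le t$, let $\pi(A)$ be the probability that the first $|A|$ coordinates equal $A$. This does not depend on the order of $A$, so we also use the notation for sets. Commas denote concatenation.

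\begin{definition}[$\zeta$-phantom]\label{def:phantom}
Let $0<\zeta\le1$. We call $\pi$ a $\zeta$-phantom if
\begin{enumerate}
\item[(a)] $\pi(A,i)\le\zeta\,\pi(A)$ for all $|A|<t$ and $i\in[m]$;
\item[(b)] for every tuple $S$, every $a\ge1$ with $|S|+2a\le t$, and every $f:[m]^a\to\mb R$,
\[
\sum_{U,W\in[m]^a}\pi(S,U,W)f(U)f(W)\ge-\zeta\sum_{U\in[m]^a}\pi(S,U)f(U)^2.
\]
\end{enumerate}
\end{definition}

Write $(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1)$.

\begin{lemma}\label{lem:phantom}
Let $\pi$ be a $\zeta$-phantom, and let $\nu\ge t$ satisfy $\zeta(\nu+1)^t\le1$. Then $\pE[\xi_A]:=(\nu)_{|A|}\,\pi(A)$ defines a pseudo-cluster of degree $t$ and size $\nu$.
\end{lemma}
\begin{proof}
Condition (i) is clear. Condition (ii) holds because, for $|A|<t$,
\[
\pE\Big[\xi_A\sum_i\xi_i\Big]=|A|\,(\nu)_{|A|}\pi(A)+(\nu)_{|A|+1}\pi(A)=\nu\,\pE[\xi_A].
\]
For (iii), let $\chi=\chi_{A,B}$ and $\deg g\le\ell$, where $|A|+|B|+2\ell\le t$. Setting the variables of $g$ to $1$ on $A$ and to $0$ on $B$ does not change $\chi g^2$, so assume that $g$ involves none of them. If $U$ is disjoint from $A\cup B$ and $|U|<\ell$, then
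\[
\Big(\sum_i\xi_i-\nu\Big)\chi\,\xi_U=\chi\Big(\sum_{j\notin A\cup B\cup U}\xi_{U\cup\{j\}}-(\nu-|A|-|U|)\,\xi_U\Big),
\]
and $\nu-|A|-|U|>0$. Using this repeatedly, we find $g'=\sum_{|U|=\ell}f(U)\xi_U$, with all $U$ disjoint from $A\cup B$, such that $\chi(g-g')=(\sum_i\xi_i-\nu)\chi g''$ and $\deg g''<\ell$. Multiplying by $g+g'$ and using (ii) gives $\pE[\chi g^2]=\pE[\chi g'^2]$.

Regard $f$ as a symmetric function on $[m]^\ell$ that vanishes on tuples which repeat an index or meet $A\cup B$. For $B'\subseteq B$ and $0\le a\le\ell$ put
\[
Q_a(B')=\sum_{S\in[m]^{\ell-a}}\ \sum_{U,W\in[m]^a}\pi(A,B',S,U,W)\,f(S,U)f(S,W).
\]
Expand $\chi$, and group the pairs of monomials in $g'^2$ by their intersection $S$. This gives
\begin{equation}\label{eqn:expand}
\pE[\chi g'^2]=\sum_{B'\subseteq B}\sum_{a=0}^{\ell}(-1)^{|B'|}\,\frac{(\nu)_{|A|+|B'|+\ell+a}}{(\ell-a)!\,(a!)^2}\,Q_a(B').
\end{equation}
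The term with $B'=\emptyset$ and $a=0$ is nonnegative; call it the main term. By (b), $Q_a(\emptyset)\ge-\zeta Q_0(\emptyset)$ for $a\ge1$. For $B'\ne\emptyset$, the inequality $2|xy|\le x^2+y^2$ and (a) give $|Q_a(B')|\le Q_0(B')\le\zeta Q_0(\emptyset)$. In absolute value, the coefficient of $Q_a(B')$ in \eqref{eqn:expand} is at most $\binom\ell a\nu^{|B'|+a}$ times that of $Q_0(\emptyset)$. These ratios sum to $(\nu+1)^{|B|+\ell}\le(\nu+1)^t$. Hence \eqref{eqn:expand} is at least $1-\zeta(\nu+1)^t\ge0$ times the main term.
\end{proof}

\subsection{Pseudo-clusters among random points}\label{a:random}
\begin{theorem}\label{thm:random}
Let $u,v\in(0,1)$ satisfy $u<\phi_t(v)$, and let $\mc Y$ be as in Thm.~\ref{thm:value}. There is $c>0$ such that, with probability $1-o(1)$ as $d\to\infty$, we have $V_t(\mc Y,\nu)\le v$ for all integers $t\le\nu\le e^{cd}$.
\end{theorem}

The proof occupies this subsection. Implied constants depend only on $t,u,v$, and $d$ is large. Fix $\rho\in(0,1)$ with $1-\rho<v$ and $\tau:=\phi_t(1-\rho)>u$. Then fix $\epsilon>0$ so small that
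\[
\epsilon<\rho,\qquad 2\epsilon<1-\rho,\qquad 1-\rho+2\epsilon\le v,\qquad u\,e^{5\epsilon/\tau}<\tau.
\]
Let $\gamma$ be the centered Gaussian measure on $\mb R^d$ with covariance $I/d$. All integrals below are with respect to products of $\gamma$. Put $m=\lceil u^{-d/2}\rceil$, draw $x_1,\dots,x_m$ independently from $\gamma$, and realise $\mc Y$ as $\{x_i/\|x_i\|\}$.

\subsubsection*{A Gaussian mixture}
Let $G_0,G_1,\dots$ be independent with law $\gamma$, and put $X_i=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_i$. Let $L(\mb x)$ be the density of $(X_1,\dots,X_j)$ with respect to $\gamma^{\otimes j}$ at a $j$-tuple $\mb x$, with $L(\emptyset)=1$. Conditioning on $G_0$ gives
\begin{equation}\label{eqn:mixture}
L(\mb x)=\E[\psi(\mb x)],\qquad\text{where }\psi\ge0\text{ and }\psi(\mb x,\mb y)=\psi(\mb x)\psi(\mb y).
\end{equation}
Here $\psi$ is the conditional density given $G_0$. Write $L(\mb y\mid\mb x)=L(\mb x,\mb y)/L(\mb x)$. Put $c_0=0$ and
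\begin{equation}\label{eqn:cj}
c_j=\frac{\rho}{1+(j-1)\rho}\quad(j\ge1),\qquad \tau_j=1-jc_j\rho .
\end{equation}
For a $j$-tuple $\mb x$, let $\bar{\mb x}$ be $c_j$ times the sum of its entries. By Gaussian regression, given $(X_1,\dots,X_j)=\mb x$, the point $X_{j+1}$ has the law of $\bar{\mb x}+\sqrt{\tau_j}\,G$ with $G\sim\gamma$. Note that $1=\tau_0\ge\dots\ge\tau_{t-1}=\tau$ and that $\kappa:=\max_{j<t}jc_j<1$.

\subsubsection*{Good tuples}
Call a tuple of points \emph{good} if its squared norms are all within $\epsilon$ of $1$ and its pairwise inner products are all within $\epsilon$ of $\rho$. Subtuples of a good tuple are good, and its entries are distinct. Let $w(\mb x)=L(\mb x)$ if $\mb x$ is good, and $w(\mb x)=0$ otherwise. Let $w(\mb y\mid\mb x)=w(\mb x,\mb y)/w(\mb x)$, read as $0$ if $\mb x$ is not good.

\begin{lemma}\label{lem:good}
There are $\eta=e^{-\Theta(d)}$ and $1\le b\le\eta^3m$ such that, for every good tuple $\mb x$ of length $j<t$,
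\[
w(y\mid\mb x)\le b\ \text{ for all }y\in\mb R^d,\qquad\text{and}\qquad 1-\eta\le\int w(y\mid\mb x)\,d\gamma(y)\le1.
\]
\end{lemma}
\begin{proof}
For each entry $x$ of $\mb x$, goodness and \eqref{eqn:cj} give
\[
|\langle\bar{\mb x},x\rangle-\rho|\le\kappa\epsilon,\qquad\text{and hence}\qquad\big|\|\bar{\mb x}\|^2-(1-\tau_j)\big|\le\kappa\epsilon.
\]
The integral is the probability that $(\mb x,\bar{\mb x}+\sqrt{\tau_j}G)$ is good. This happens as soon as $|\|G\|^2-1|$, $2|\langle G,\bar{\mb x}\rangle|$ and all the $|\langle G,x\rangle|$ are at most $(1-\kappa)\epsilon/2$. By the Gaussian and chi-squared tail bounds, this fails with probability $e^{-\Omega(d)}$, uniformly in $\mb x$.

If $(\mb x,y)$ is good, then $\langle y,\bar{\mb x}\rangle\le1-\tau_j+\epsilon$, so $\|y-\bar{\mb x}\|^2\ge\tau_j-4\epsilon$. Therefore
\[
L(y\mid\mb x)=\tau_j^{-d/2}\exp\Big(\frac d2\Big(\|y\|^2-\frac{\|y-\bar{\mb x}\|^2}{\tau_j}\Big)\Big)\le\Big(\frac{e^{5\epsilon/\tau}}{\tau}\Big)^{d/2}=:b.
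\]
By the choice of $\epsilon$ we have $b/m=e^{-\Omega(d)}$. Take $\eta=e^{-c'd}$ for a small enough $c'>0$.
\end{proof}

\subsubsection*{The distribution $\pi$ and its marginals}
For a tuple $A$ of indices, let $x_A$ be the corresponding tuple of sample points and write $w(A)=w(x_A)$. Let $|A|<t$ and condition on a good value of $x_A$. The variables $w(x_i\mid x_A)$, $i\notin A$, are independent, lie in $[0,b]$, and have mean in $[1-\eta,1]$. By the Chernoff bound,
\begin{equation}\label{eqn:conc}
(1-3\eta)\,m\,w(A)\le\sum_{i}w(A,i)\le(1+3\eta)\,m\,w(A)
\end{equation}
except with probability $2\exp(-\Omega(\eta^2m/b))\le2\exp(-\Omega(1/\eta))$. If $x_A$ is not good, all terms vanish. There are only $e^{O(d)}$ tuples, so with probability $1-o(1)$ Eqn.~\ref{eqn:conc} holds for all $|A|<t$.

On this event, let $\pi$ be the distribution on $[m]^t$ proportional to $w$. It is symmetric and supported on tuples of distinct indices. Iterating \eqref{eqn:conc} gives
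\begin{equation}\label{eqn:marginal}
\pi(A)=(1+O(\eta))\,m^{-|A|}\,w(A)\qquad\text{for all }|A|\le t.
\end{equation}

\subsubsection*{Bounding the negative eigenvalues}
\begin{lemma}\label{lem:trace}
With probability $1-o(1)$, for all $S$, $a$ and $f$ as in Defn.~\ref{def:phantom}(b),
\[
\sum_{U,W}w(S,U,W)f(U)f(W)\ge-O(\eta^{1/3})\,m^a\sum_Uw(S,U)f(U)^2.
\]
\end{lemma}
\begin{proof}
Fix $S$ and $a$ and condition on $x_S$. We may assume that $x_S$ is good, since otherwise both sides vanish. For $a$-tuples of points define
\[
p(\mb x,\mb y)=w(\mb y\mid x_S,\mb x),\qquad p_0(\mb x,\mb y)=L(\mb y\mid x_S,\mb x)\cdot\mb 1[(x_S,\mb x)\text{ is good}].
\]
By the chain rule, $p(\mb x,\mb y)$ is the product of the $a$ \emph{one-point factors} $w(y_l\mid x_S,\mb x,y_1,\dots,y_{l-1})$. By Lemma~\ref{lem:good}, each is at most $b$ and has integral at most $1$ in $y_l$. The same lemma gives
\begin{equation}\label{eqn:kernels}
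0\le p\le p_0,\qquad\int p_0(\mb x,\mb y)\,d\mb y\le1,\qquad\int(p_0-p)(\mb x,\mb y)\,d\mb y\le a\eta .
\end{equation}
Let $M=m-|S|$. Define matrices indexed by $([m]\setminus S)^a$ by
\[
P_{UW}=\frac{p(x_U,x_W)}{M^a},\qquad R_{UW}=\frac{p_3(x_U,x_W)}{M^a},\qquad
p_3(\mb x,\mb x')=\iint p(\mb x,\mb y)\,p_0(\mb y,\mb y')\,p(\mb y',\mb x')\,d\mb y\,d\mb y'.
\]
Their rows and columns with $w(S,U)=0$ vanish. On the remaining tuples use the inner product $\langle f,g\rangle=\sum_Uw(S,U)f(U)g(U)$. Then $P$ is self-adjoint, and the left side of the lemma is $M^a\langle f,Pf\rangle$. Moreover, $R$ is positive semidefinite. Indeed, by \eqref{eqn:mixture},
\[
w(x_S,\mb x)\,p_3(\mb x,\mb x')=\iint p(\mb y,\mb x)\,L(x_S,\mb y,\mb y')\,p(\mb y',\mb x')\,d\mb y\,d\mb y'=\E\big[\psi(x_S)\Psi(\mb x)\Psi(\mb x')\big],
\]
where $\Psi(\mb x)=\int\psi(\mb y)p(\mb y,\mb x)\,d\mb y$. Put $\Delta=P^3-R$. Every eigenvalue of $P$ is then at least $-\|\Delta\|^{1/3}$, so it suffices to prove $\|\Delta\|=O(\eta)$.

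Let $q=\lceil t\ln m\rceil$ and
\[
H(U,W,W',U')=p(x_U,x_W)\,p(x_W,x_{W'})\,p(x_{W'},x_{U'})-p_3(x_U,x_{U'}).
\]
Then $\Delta_{UU'}=M^{-3a}\sum_{W,W'}H(U,W,W',U')$. Hence $\tr(\Delta^{2q})$ is the average of
\[
\Pi=\prod_{l=1}^{2q}H(U_{l-1},W_l,W_l',U_l),\qquad U_{2q}:=U_0,
\]
over all sequences $(U_0,W_1,W_1',U_1,\dots,U_{2q-1},W_{2q},W_{2q}')$ of $\Lambda:=6qa$ indices from $[m]\setminus S$.

Fix one sequence. Call a position a \emph{repeat} if its index has occurred earlier in the sequence. Call $l$ \emph{private} if each of the $2a$ indices in $W_l,W_l'$ occurs exactly once in the whole sequence. Suppose there are $j$ repeats and $j'$ private values of $l$. At most $2j$ positions hold an index that occurs more than once, so $j'\ge2q-2j$. We claim that
\begin{equation}\label{eqn:walk}
|\E\,\Pi|\le4^q\,b^{a+j}\,(a\eta)^{j'}.
\end{equation}
For each private $l$, first integrate out $x_{W_l}$ and $x_{W_l'}$, which appear in no other factor. The $l$-th factor becomes
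\[
-\iint p(x_{U_{l-1}},\mb y)\,(p_0-p)(\mb y,\mb y')\,p(\mb y',x_{U_l})\,d\mb y\,d\mb y'.
\]
Now take absolute values, bound every other factor by the sum of its two nonnegative terms, and expand. There are at most $4^q$ terms. Give each inner integral its own new variables. Each term is then the integral of a product of $6q$ kernels along a closed chain of tuples. Exactly $j'$ kernels are $p_0-p$ and the others are $p$ or $p_0$. The second argument of each $p_0$ and each $p_0-p$ is a tuple of new variables.

Bound the last kernel, which is a $p$ returning to $x_{U_0}$, by $b^a$. Split every other $p$ into one-point factors. Bound by $b$ each factor whose point is the sample point at a repeat; there are at most $j$ of these. Every remaining factor introduces a point, or a tuple, that appears in no earlier remaining factor. Integrate these variables out, from the last factor to the first. By Lemma~\ref{lem:good} and \eqref{eqn:kernels}, each step contributes at most $1$, and each $p_0-p$ contributes at most $a\eta$, uniformly in the other variables. This proves \eqref{eqn:walk}.

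The fraction of sequences with $j$ repeats is at most $\binom\Lambda j(\Lambda/M)^j$. Since $\Lambda=O(d)$ and $b\le\eta^3m$, we have $\Lambda b/M\le(a\eta)^2\le1$. Therefore
\[
\E\|\Delta\|^{2q}\le\E\tr(\Delta^{2q})\le4^qb^a\sum_{j=0}^{\Lambda}\binom\Lambda j(a\eta)^{2j+\max\{2q-2j,\,0\}}\le b^a\big(2^{3a+1}a\eta\big)^{2q}.
\]
By Markov's inequality, $\|\Delta\|\le e\,2^{3a+1}a\eta$ except with probability $b^ae^{-2q}\le m^{a-2t}$. For each $a$ there are at most $t\,m^{t-2a}$ tuples $S$, so a union bound finishes the proof.
\end{proof}

\subsubsection*{Putting it all together}
By \eqref{eqn:marginal} and Lemma~\ref{lem:good}, $\pi(A,i)\le O(b/m)\,\pi(A)$. By \eqref{eqn:marginal} again, replacing $\pi(S,U,W)$ by $m^{-|S|-2a}w(S,U,W)$ changes the left side of Defn.~\ref{def:phantom}(b) by at most
\[
O(\eta)\sum_{U,W}\pi(S,U,W)\,|f(U)f(W)|\le O(\eta)\sum_U\pi(S,U)f(U)^2.
\]
So Lemma~\ref{lem:trace} and \eqref{eqn:marginal} show that $\pi$ is an $O(\eta^{1/3})$-phantom. For a small enough $c>0$, Lemma~\ref{lem:phantom} now gives a pseudo-cluster of each size $t\le\nu\le e^{cd}$. If $i\ne j$ and $\pE[\xi_i\xi_j]>0$, then $(x_i,x_j)$ is good, and so
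\[
\frac12\Big\|\frac{x_i}{\|x_i\|}-\frac{x_j}{\|x_j\|}\Big\|^2\le1-\frac{\rho-\epsilon}{1+\epsilon}\le1-\rho+2\epsilon\le v.
\]
Since $\sum_{i,j}\pE[\xi_i\xi_j]=\nu^2$, the variance on $\mc Y$ is at most $v$. This proves Thm.~\ref{thm:random}.\qed

\subsection{Integrality gap for a single cluster}\label{a:value}
Let $\pE$ be a pseudo-cluster of size $\nu$ and variance $v$. By Defn.~\ref{def:pseudo}, the numbers $\nu^{-t}\pE[\xi_{i_1}\cdots\xi_{i_t}]$ form a symmetric probability distribution on tuples $(i_1,\dots,i_t)$. Since $\pE[\xi_A\xi_j]\le\pE[\xi_A]$ for $|A|<t$, this distribution satisfies
\begin{equation}\label{eqn:sample}
\E\,D_{i_1i_2}=2v\qquad\text{and}\qquad\mb P[\,i_t=j\mid i_1,\dots,i_{t-1}]\le1/\nu\ \text{ for all }j.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:value}]
Fix $0<r<\sqrt u$. By Lemma~\ref{lem:caps}, with probability $1-o(1)$ the set $\mc Y$ is $(r,s_0)$-sparse for a constant $s_0$. Then $V(\mc Y,\nu)\ge r^2(1-s_0/\nu)$. Together with the second part of that lemma, this gives $V(\mc Y,\nu)\to u$.

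Take an optimal pseudo-cluster, with variance $v=V_t(\mc Y,\nu)\in[0,1]$. Put $\rho=1-v$ and define $c_{t-1}$ by \eqref{eqn:cj}. The points are unit vectors, so $\E\langle x_{i_1},x_{i_2}\rangle=\rho$. Expanding the square gives
\[
\E\big\|x_{i_t}-c_{t-1}(x_{i_1}+\dots+x_{i_{t-1}})\big\|^2=1-(t-1)c_{t-1}\rho=\phi_t(v).
\]
By sparsity and \eqref{eqn:sample}, the norm on the left is at most $r$ with probability at most $s_0/\nu$. Hence $\phi_t(v)\ge r^2(1-s_0/\nu)$. As $r<\sqrt u$ was arbitrary, $V_t(\mc Y,\nu)\ge\phi_t^{-1}(u)-o(1)$ with probability $1-o(1)$. Thm.~\ref{thm:random} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:gap}]
Take an optimal pseudo-cluster, with variance $v$, and let $\mu$ be the mean of $x_{i_1},\dots,x_{i_{t-1}}$. Then
\[
\E\|x_{i_t}-\mu\|^2=\frac1{t-1}\sum_{l<t}\E D_{i_li_t}-\frac1{2(t-1)^2}\sum_{l,l'<t}\E D_{i_li_{l'}}=2v-\frac{t-2}{t-1}\,v=\frac t{t-1}\,v.
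\]
Condition on $i_1,\dots,i_{t-1}$. By \eqref{eqn:sample}, the conditional expectation of $\|x_{i_t}-\mu\|^2$ is at least the average of $\|x-\mu\|^2$ over the $\nu$ points nearest to $\mu$, which is at least $V(\mc X,\nu)$. This proves the inequality. It is best possible by Thm.~\ref{thm:value}, because $u/\phi_t^{-1}(u)\to t/(t-1)$ as $u\to0$.
\end{proof}

\subsection{Tightness of the SoS-based algorithm at radius $r_t$}\label{a:upper}
We prove Thm.~\ref{thm:upper}.

\subsubsection*{Bounding the gain from the noise}
\begin{lemma}\label{lem:noise}
If $\mc N$ is $(r_t,s)$-sparse, then every feasible point of $\SoS_t$ on $\mc I\cup\mc N$ satisfies
\[
\sum_{i,j\in\mc N}Z_{ij}\big(\lambda-\tfrac12D_{ij}\big)\le\lambda s\sum_{i\in\mc N}Z_{ii}+\frac\lambda t\sum_{i\in\mc N,\,j\in\mc I}Z_{ij}.
\]
For $t=2$ this also holds for every feasible point of \eqref{eqn:sdp}.
\end{lemma}
\begin{proof}
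For \eqref{eqn:sdp}, keep only the pairs with $D_{ij}\le2\lambda=r_2^2$. There are at most $s$ of them for each $i$, and $Z_{ij}\le(Z_{ii}+Z_{jj})/2$. This gives the claim.

For $\SoS_t$, put
\[
T_{i_1\dots i_t}=\sum_\nu\omega_\nu\nu^{1-t}\,\pE_\nu[\xi_{i_1}\cdots\xi_{i_t}],\qquad
T'_{i_1\dots i_{t-1}}=\sum_\nu\omega_\nu\nu^{1-t}\,\pE_\nu[\xi_{i_1}\cdots\xi_{i_{t-1}}].
\]
These arrays are symmetric and $0\le T_{i_1\dots i_t}\le T'_{i_1\dots i_{t-1}}$. Summing $T$ over all but two indices gives $Z_{ij}$. Summing $T'$ over all but one index gives $Z_{ii}$.

Fix a tuple $(i_1,\dots,i_t)$. Let $J=\{l:i_l\in\mc N\}$ and $a=|J|$. If $a\ge2$ and $l\in J$, let $o_l$ be the mean of the points at the other $a-1$ positions of $J$, and call $l$ \emph{close} if $\|x_{i_l}-o_l\|\le r_t$. No other positions are close. Let $e$ be the number of close positions. For $a\ge2$,
\begin{align*}
\sum_{l\ne l'\in J}\big(\lambda-\tfrac12D_{i_li_{l'}}\big)
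&=a(a-1)\lambda-\frac{(a-1)^2}{a}\sum_{l\in J}\|x_{i_l}-o_l\|^2
\le a(a-1)\lambda-\frac{(a-1)^2}{a}(a-e)\,r_t^2\\
&=\lambda\,\frac{(a-1)(t-a)}{t-1}+\frac{(a-1)^2}{a}\,r_t^2\,e
\le\frac\lambda t\,a(t-a)+\lambda(a-1)e.
\end{align*}
The final bound also holds for $a\le1$. Multiply it by $T_{i_1\dots i_t}$ and sum over all tuples. The left side becomes $t(t-1)$ times the left side of the lemma. The sum of $T\cdot a(t-a)$ is $t(t-1)\sum_{i\in\mc N,j\in\mc I}Z_{ij}$. Finally, given $i_1,\dots,i_{t-1}$, at most $s$ choices of $i_t$ make position $t$ close. By symmetry, the sum of $T\cdot(a-1)e$ is therefore at most
\[
ts\sum_{i_1,\dots,i_{t-1}}T'_{i_1\dots i_{t-1}}\,\big|\{l<t:i_l\in\mc N\}\big|=t(t-1)\,s\sum_{i\in\mc N}Z_{ii}.\qedhere
\]
\end{proof}

\subsubsection*{Comparison with the intended solution}
Choose $z$ with $\max\{2\sum_p\sigma_p^2,\ \lambda s\}<z<\theta n$. For $i\in B_p$ put $x_i'=x_i-\mu_p$ and $\alpha_i=\|x_i'\|^2+z/|B_p|$, so that $\alpha_i<\lambda$. For $i\in\mc N$ put $\alpha_i=\lambda$. The intended solution costs $\sum_i\alpha_i-kz$. Let $F_{ij}=(D_{ij}-\alpha_i-\alpha_j)/2$. Since $Z\mb 1+y=\mb 1$ and $\tr(Z)=k$, the cost of a feasible point minus the intended cost equals
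\begin{equation}\label{eqn:excess}
\langle F+zI,Z\rangle+\sum_{i\in\mc I}(\lambda-\alpha_i)y_i .
\end{equation}

\subsubsection*{The block of the true clusters}
For $i,j\in B_p$ we have $F_{ij}=-\langle x_i',x_j'\rangle-z/|B_p|$. In this case put $\beta_{ij}=0$ and $M_{pp}=I$. For $i\in B_p$ and $j\in B_q$ with $p\ne q$, put
\[
\mb e=\mu_p-\mu_q,\qquad g=\frac{\|\mb e\|^2}2-\frac z{2|B_p|}-\frac z{2|B_q|},\qquad M_{pq}=I-\frac{\mb e\mb e^T}g,\qquad
\beta_{ij}=\frac{(g+\langle x_i',\mb e\rangle)(g-\langle x_j',\mb e\rangle)}g.
\]
Expanding $D_{ij}=\|x_i'-x_j'+\mb e\|^2$ gives $F_{ij}=\beta_{ij}-x_i'^TM_{pq}x_j'$. As $z/n<\|\mb e\|(\|\mb e\|-2)/6$, we have $g>\|\mb e\|(\|\mb e\|+1)/3$. Thus $g>\|\mb e\|$ and $g>\|\mb e\|^2/3$, which give $\beta_{ij}>0$ and $\|M_{pq}\|\le2$.

On $\mc I\times\mc I$ we therefore have $F+zI=\beta+Q$, where $Q_{ij}=z(I-Z^*)_{ij}-x_i'^TM_{pq}x_j'$ for $i\in B_p$, $j\in B_q$. The matrix $Q$ is symmetric and annihilates each $\mb 1_{B_p}$. If $f=(f_1,\dots,f_k)$ is orthogonal to these vectors, then
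\[
f^TQf\ge z\|f\|^2-2\Big(\sum_p\sigma_p\|f_p\|\Big)^2\ge\Big(z-2\sum_p\sigma_p^2\Big)\|f\|^2\ge0.
\]
Hence $Q\succeq0$.

\subsubsection*{Putting it all together}
For $i\in\mc N$ and $j\in\mc I$ we have $F_{ij}+F_{ji}\ge3\lambda-2\lambda\ge\lambda/t$. For $i,j\in\mc N$ we have $F_{ij}=\frac12D_{ij}-\lambda$. By Lemma~\ref{lem:noise} and $Q\succeq0$, the quantity \eqref{eqn:excess} is at least
\[
\sum_{i,j\in\mc I}\beta_{ij}Z_{ij}+(z-\lambda s)\sum_{i\in\mc N}Z_{ii}+\sum_{i\in\mc I}(\lambda-\alpha_i)y_i\ \ge\ 0.
\]
So the intended solution is optimal, and all three sums vanish at any optimum. Then the rows of $Z$ indexed by $\mc N$ vanish, $y=y^*$, and $Z$ is block diagonal with one block for each $B_p$. Each block is positive semidefinite and has $\mb 1$ as an eigenvector with eigenvalue $1$. The total trace is $k$, so all other eigenvalues vanish and $Z=Z^*$.\qed

\subsection{Failure of the SoS-based algorithm below radius $r_t$}\label{a:lower}
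We prove Thm.~\ref{thm:lower}. Implied constants depend only on $t$ and $r^2/\lambda$.

\subsubsection*{Construction of the noise}
Since $r^2/\lambda<t/(t-1)$, we can choose a small $v>0$, then $u$, then a scale $\varrho$, such that
\[
\frac{r^2}{\lambda}\,v<u<\phi_t(v)\qquad\text{and}\qquad\frac{r^2}u<\varrho^2<\frac\lambda v.
\]
Write $\varrho^2v=(1-\kappa)\lambda$, so that $\kappa>0$. Apply Thm.~\ref{thm:random}, and Lemma~\ref{lem:caps} with radius $r/\varrho<\sqrt u$, and scale by $\varrho$. We obtain constants $s_0$ and $c$ such that, for every large $d_0$, some $(r,s_0)$-sparse set $\mc Y\subset\mb R^{d_0}$ of $m=\lceil u^{-d_0/2}\rceil$ points has pseudo-clusters of variance at most $(1-\kappa)\lambda$ of all sizes between $t$ and $e^{cd_0}$.

Take the size $\nu_0=\max\{t,\lceil16s_0h/\kappa\rceil\}$. Then $d_0=O(\log h)$ suffices, and $m=h^{O(1)}$. Embed $\mc Y$ in $\mb R^d$; this preserves sparsity. Let $K=\lfloor s/s_0\rfloor\ge s/(2s_0)$. A \emph{piece} is a translate of $\mc Y$ with every point repeated $K$ times. It is $(r,s)$-sparse. Substitute $\xi_i$ for the variables of all $K$ copies of point $i$, and $0$ for all variables outside the piece. This turns the pseudo-cluster on $\mc Y$ into one supported on the piece, with size $K\nu_0$ and the same variance. Its gain is at least
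\begin{equation}\label{eqn:biggain}
K\nu_0\kappa\lambda\ge8\lambda sh\ge8\lambda|\mc I|.
\end{equation}
Let $\mc N$ consist of $2km+1$ pieces, and put $N=|\mc I|+|\mc N|$. Place the pieces at distance at least $\Gamma$ from each other and from $\mc I$, for any $\Gamma>\max\{2r,\sqrt{8\lambda N}\}$. Then $\mc N$ is $(r,s)$-sparse and $|\mc N|\le3ksm^2\le ks\,h^{C}$ for a suitable $C$.

\subsubsection*{An optimal solution leaves room in some piece}
Take any optimal solution of $\SoS_t$. Average it over all permutations of the $K$ copies of each noisy point. This preserves feasibility, the cost, and the values $y_i$ for $i\in\mc I$. So we may assume that the solution is invariant under these permutations.

The optimal cost is at most $\lambda N$, as $k$ singleton clusters show. For each $i$ we therefore have $\sum_jD_{ij}Z_{ij}\le\frac12\tr(DZ)\le\lambda N$, and hence
\begin{equation}\label{eqn:leak}
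\sum_{j:\ \|x_i-x_j\|\ge\Gamma}Z_{ij}\le\frac18 .
\end{equation}
Suppose that a point $i$ of some piece has $y_i=0$. By \eqref{eqn:leak} and $Z_{ij}\le Z_{ii}$ we get $\frac78\le KmZ_{ii}$. The $K$ copies of $i$ then contribute more than $1/(2m)$ to $\tr(Z)=k$. This can happen in at most $2km$ pieces. So there is a piece on which $y$ is strictly positive.

\subsubsection*{Putting it all together}
Suppose that $\omega_\nu>0$ for some $\nu<8|\mc I|$. The gain of $\pE_\nu$ is at most $\lambda\nu<8\lambda|\mc I|$. Move a small amount of weight from $\pE_\nu$ to the pseudo-cluster on the piece just found, mixing the latter with $\pE_{K\nu_0}$. This can decrease $y$ only on that piece, so the solution stays feasible. By \eqref{eqn:gain} and \eqref{eqn:biggain} the cost decreases, a contradiction.

Hence only sizes $\nu\ge8|\mc I|$ have positive weight. For $i\in\mc I$ this gives
\[
Z_{ii}=\sum_\nu\frac{\omega_\nu}{\nu}\pE_\nu[\xi_i]\le\frac1{8|\mc I|}\sum_\nu\omega_\nu\pE_\nu[\xi_i]=\frac{1-y_i}{8|\mc I|}\le\frac1{8|\mc I|}.
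\]
By \eqref{eqn:leak}, $1-y_i=\sum_jZ_{ij}\le|\mc I|\,Z_{ii}+\frac18\le\frac14$.\qed

\section{Technical lemma}
The following facts about spherical caps are standard.

\begin{lemma}\label{lem:caps}
Fix $u,r\in(0,1)$, and let $\mc Y$ consist of $m=\lceil u^{-d/2}\rceil$ independent uniform points on the unit sphere in $\mb R^d$.
\begin{enumerate}
\item If $r^2<u$, there is $s_0=s_0(u,r)$ such that $\mc Y$ is $(r,s_0)$-sparse with probability $1-o(1)$.
\item If $r^2>u$ and $\log\nu=o(d)$, then $V(\mc Y,\nu)\le r^2$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $r$-cap is a set $\{x:\|x\|=1,\ \langle x,e\rangle\ge\sqrt{1-r^2}\}$, where $e$ is a unit vector. It lies in a ball of radius $r$, and every ball of radius $r$ meets the sphere inside some $r$-cap. Its area is $r^{d-1}\int(1-r^2\|y\|^2)^{-1/2}\,dy$, a Lebesgue integral over the unit ball of $\mb R^{d-1}$. This integral lies between the volume of that ball and the area of a hemisphere. So the cap has probability between $r^{d-1}/(2d)$ and $r^{d-1}$.

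For the first part, fix $r<r'<\sqrt u$ and an $(r'-r)$-net of the ball of radius $2$ about the origin, with $e^{O(d)}$ points. Every ball of radius $r$ that meets the sphere lies in a ball of radius $r'$ about a net point. The probability that one of these contains $s_0$ sample points is at most $e^{O(d)}(m\,r'^{\,d-1})^{s_0}$. Since $m\,r'^{\,d-1}=e^{-\Omega(d)}$, this is $o(1)$ for a large constant $s_0$.

For the second part, the number of sample points in a fixed $r$-cap is binomial with mean $e^{\Omega(d)}$. So it is at least $\nu$ with probability $1-o(1)$, and any $\nu$ points in the cap have variance at most $r^2$.
\end{proof}

\end{document}
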